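\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}{Property}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\T}{\mathbb T}
\newcommand{\X}{\mathbb X}
\newcommand{\U}{\mathbb U}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ot}{\tilde O}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\guess}{\operatorname{guess}}
\newcommand{\pf}{\textbf{Proof.} }
\newcommand{\done}{ Q.E.D.\begin{center}\rule{100pt}{1pt}\end{center}}
\begin{document}
\title{\textbf{On The Inhibition A Firing Graph Needs\\ To Recover A Latent Factor}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take $K$ latent factors that activate independently, about $k$ at a time, and a grid of $n$ bits, each the OR of some factors. Gouedard identifies a factor with a firing graph, a threshold circuit with positive weights. Can any such graph be more precise than the conjunction of the factor's bits, and if not, how many inhibitory vertices (NOT gates) must be added? The first answer is no, on every grid. For the second we take $k=K^\theta$ with $0<\theta<1$, independent links of probability $(\ln 2)/k$, and $n=ck\ln(K/k)$. This is Bernoulli group testing. For $c>1/\ln^22$ the conjunction suffices. For $1/\ln2<c<1/\ln^22$ and $1\le t\le\frac12\log_2k$ we prove that, with high probability over the grid, the best recall at precision at least $1/2$ with $t$ inhibitory vertices is $2^t/\sqrt k$, up to polylogarithmic factors. Size and depth are unrestricted. The number of inhibitory vertices needed for identification therefore jumps from $0$ to $\frac12\log_2k\pm O(\log\log K)$, exactly where the known polynomial-time decoders stop working.
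\end{abstract}

\section{Introduction}

This paper measures how far the identifiers of \cite{G} can be improved. Section 2 sets up the model and adds inhibitory vertices to firing graphs. Section 3 treats graphs without inhibition on an arbitrary grid. Section 4 proves the main lower bound on the sparse measure grid, and Section 5 builds graphs that match it when half of the bits are active.

The sampling and draining procedure of \cite{G} selects bits whose joint activation indicates a target factor. Inequality (6) of that paper says that a single threshold vertex with recall one is no more precise than the conjunction of all the target's bits. This leaves room for deeper graphs, for graphs that give up some recall, and for graphs with inhibition. Write $\mu$ for the recall of a graph, $\nu$ for its firing rate when the target is inactive, and $\omega^*$ for that rate for the conjunction. Suppose that the sparse measure grid is too small for the conjunction to be precise (the condition $\beta<1$ of Section 2.1). We prove that, with high probability over the grid, every graph with $t$ inhibitory vertices satisfies
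\begin{equation}\label{main}
\mu\le(1+o(1))\frac{\nu}{\omega^*}+\frac{2^t(\ln K)^{C}}{\sqrt k}.
\end{equation}
The first term is what one gets by accepting each firing of the conjunction with a fixed probability. The second becomes significant only when $t$ is near $\frac12\log_2k$, and slightly more inhibition than that computes every function on the typical states of the grid.

The sparse measure grid is the Bernoulli design of group testing \cite{AJS}, with a binomial number of defective items, and the conjunction is the COMP decoder \cite{CCJS}. Approximate recovery is possible from $c=1/\ln2$ \cite{SC16}, while the best known polynomial-time decoder needs $c>1/\ln^22$ \cite{SC18}. Evidence for this gap comes from low-degree bounds for a related detection problem \cite{CGHWZ} and from slow mixing of local Markov chains \cite{LZ}. Both give a gap when $\theta$ is small enough. Our bound concerns a different resource, applies to recovery itself, and covers the whole gap for every $\theta\in(0,1)$. Circuit lower bounds for other inference problems, with bounded depth in place of few negations, appear in \cite{MMS,GMZ}.

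The link between negations and alternations along chains is due to Markov \cite{M}, and the inverter we adapt is due to Fischer \cite{F}. The closest earlier result is that of Blais, Canonne, Oliveira, Servedio and Tan \cite{BCOST}: under the uniform distribution, $\frac12\log_2n+O(1)$ negations approximate any function, and a random function needs that many. Their lower bound goes through total influence, whereas identification has to separate two distributions that are not product measures. Bounds near $\frac12\log_2 n$ and $\log_2n$ are also known for explicit monotone functions when the circuit size is limited \cite{R,Ka}. Section 3 follows the use of correlation inequalities in \cite{MT,Al}, and the comparison of a planted and an unplanted model in Section 4 is in the spirit of \cite{AC}. To our knowledge the three-state coupling of Section 4 is new, as is any lower bound on negations for this problem. We use the following notations:

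\begin{itemize}
\item $f$ the target factor, and $[K]=\{1,\dots,K\}$ the other factors.
\item $[n]$ the bits, and $\sigma_i\subseteq[n]$ the signature of factor $i$, that is, the bits it activates.
\item $\G=(\sigma_f,\sigma_1,\dots,\sigma_K)$ the grid.
\item $y(A)=\bigcup_{i\in A}\sigma_i$ the state of the grid when the factors of $A$ are active.
\item $S\subseteq[K]$ the active factors other than $f$.
\item $x\lesssim x'$, or $x=\Ot(x')$, means $|x|\le(\ln K)^Cx'$ for large $K$, with $C$ depending only on the constants $\theta,\lambda,c$ below.
\item $\negl$ a negligible quantity, that is, smaller than every fixed power of $1/K$.
\end{itemize}

\section{Definitions And Properties}

\subsection{Statistical definitions}

Each factor is active independently with probability $p_f$. In the \emph{sparse measure grid} of \cite[Section 5]{G}, the signatures are independent with a common law $\pi$, under which each bit is included independently with probability $p_g$. We fix $\theta\in(0,1)$ and $\lambda,c>0$, and let $K\to\infty$ with
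\[
k=Kp_f=K^\theta,\qquad p_g=\lambda/k,\qquad n=\lceil ck\ln(1/p_f)\rceil .
\]
We also set
\[
\rho=1-e^{-\lambda},\qquad \Delta=np_g,\qquad \beta=c\lambda\ln(1/\rho),\qquad \Lambda=\lceil\ln^3K\rceil .
\]
Thus about $\rho n$ bits are active, a signature has about $\Delta=\Theta(\ln K)$ bits, and $\rho^\Delta=p_f^{\beta+o(1)}$. For $\lambda=\ln2$ we have $\rho=1/2$ and $\beta=c\ln^22$.

For $j\in\{1,2\}$, a set $A$ of factors, together with its signatures, is \emph{$j$-regular} if
\begin{itemize}
\item $\big||A|-k\big|\le j\Lambda\sqrt k$ and $\big||y(A)|-\rho n\big|\le j\Lambda\sqrt k$;
\item each of its signatures has at most $j\Lambda$ bits, and each bit lies in at most $j\Lambda$ of them.
\end{itemize}

\subsection{Firing graph}

A \emph{firing graph} is a directed acyclic graph whose sources are the bits. An ordinary vertex fires when the number of its firing inputs reaches its level, which may be any integer. An \emph{inhibitory vertex} has one input and fires when that input does not. Inhibitory vertices may be placed anywhere and may feed any number of vertices. We ignore propagation delays, so an output vertex computes a function $g:2^{[n]}\to\{0,1\}$. The graphs of \cite{G} are those with no inhibitory vertex. We put no limit on size or depth, and the graph may be chosen with full knowledge of $\G$. Our lower bounds therefore apply to every learning procedure, whatever its number of samples.

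\subsection{Evaluation of a firing graph}

For a fixed grid, the recall, false firing rate, purity and precision of $g$ are
\[
\mu=\E_S\,g(y(S)\cup\sigma_f),\qquad \nu=\E_S\,g(y(S)),\qquad \omega=\frac\nu\mu,\qquad \phi=\frac{p_f}{p_f+(1-p_f)\omega}.
\]
The last two require $\mu>0$. As in \cite{G}, a lower purity coefficient is better. The \emph{conjunction} $\one\{\sigma_f\subseteq y\}$ has recall $1$ and purity $\omega^*=\Prob_S(\sigma_f\subseteq y(S))$.

\subsection{Properties}

The following facts are standard or elementary. Appendix A proves them.

\begin{property}[Height \cite{M,BCOST}]\label{height}
If $g$ is computed with at most $t$ inhibitory vertices, there is a function $h:2^{[n]}\to[0,2^{t+1}]$ such that $h(y')-h(y)\ge\one\{g(y)\ne g(y')\}$ whenever $y\subseteq y'$.
\end{property}

\begin{property}[Window \cite{F,BCOST}]\label{window}
For any function $g$ and integers $w,s\ge0$, the function $g(y)\one\{w\le|y|<w+2^s\}$ is computed with $s+1$ inhibitory vertices. These vertices do not depend on $g$.
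\end{property}

\begin{property}[Regularity]\label{regular}
In the sparse measure grid, $S$ is $1$-regular except with negligible probability. Any $j=O(\ln K)$ given bits all lie in $y(S)$ with probability $(1+o(1))\rho^j$. Both probabilities are over $S$ and the grid.
\end{property}

\begin{property}[Conjunction]\label{conj}
With probability $1-o(1)$ over the sparse measure grid, $\omega^*=(1+o(1))\rho^{|\sigma_f|}=p_f^{\beta+o(1)}$. So the precision of the conjunction tends to $1$ if $\beta>1$, and to $0$ if $\beta<1$.
\end{property}

\begin{property}[Maximum]\label{max}
Let each of $F_1,\dots,F_J$ have mean at most $x'$ and be a sum of independent variables with values in $[0,x]$. Then $\E\max_jF_j\le(1+\eta)x'+x(\ln J)/\eta$ for $0<\eta\le1$.
\end{property}

\section{Limit Of The Generic Case}

We use Harris's inequality \cite{H}: two nondecreasing functions of independent Boolean variables have nonnegative covariance.

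\begin{theorem}\label{mono}
On every grid with independent factors, every firing graph without inhibitory vertices satisfies $\nu\ge\mu\,\omega^*$.
\end{theorem}

\pf We have $g(y(S))\ge g(y(S)\cup\sigma_f)\cdot\one\{\sigma_f\subseteq y(S)\}$, with equality when the indicator is $1$. Both terms of the product are nondecreasing in $S$. Take expectations and apply Harris's inequality.\done

For independent factors, inequality (6) of \cite{G} thus holds at every depth and every positive recall. The argument does not survive a single inhibitory vertex, and Theorem \ref{above} shows that its conclusion can then fail.

\section{Case Of Sparse Measure Grid}

In this section $\beta<1$. We build one grid with three nested states, in which the target is active, inactive and active again. The two outer states will be within $\Ot(k^{-1/2})$ of each other in total variation. The height of Property \ref{height} then rarely grows between them, so a graph with little inhibition rarely separates the first state from the second. Only the comparison of the outer states with each other needs this accuracy. To compare a state with the true model, a factor $1+o(1)$ is enough. There are three steps:

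\begin{itemize}
\item Growing: attach to the target a tree of factors whose layers take turns at being active.
\item Exploring: show that the active layers look like ordinary active factors.
\item Hiding: show that the inactive layers disappear among the ordinary inactive factors.
\end{itemize}

\subsection{Constants}

Fix $\varepsilon>0$ with $(1+\varepsilon)\beta<1$, and put $D=(1+\varepsilon)\Delta$ and $L=\rho^D/p_f=p_f^{(1+\varepsilon)\beta-1+o(1)}$. By Chernoff's bound there is a constant $\gamma\in(0,\theta/2]$ such that, for large $K$,
\[
L\ge K^\gamma,\qquad \pi(|\sigma|>D)\le K^{-\gamma}.
\]
This is the only use of $\beta<1$ in the construction. Let
\[
d=\lceil\theta/\gamma\rceil,\qquad R=(2\Lambda)^{4d+5},\qquad \delta=K^{-\gamma/4},
\]
so that $L^d\ge k$ and $R\lesssim1$. Let $\pi_D$ and $\pi_\Lambda$ be $\pi$ conditioned on size at most $D$ and at most $\Lambda$. Let $\chi$ be the Poisson law of mean $\lambda$ conditioned on $\{1,\dots,\Lambda\}$. On this set
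\begin{equation}\label{chi}
\chi(j)=(1+\negl)\,\frac{1-\rho}{\rho}\,\frac{\lambda^j}{j!}.
\end{equation}

\subsection{Growing}

For $e\in\{0,1\}$, the model $\T_e$ is generated as follows. We write $\T_e[F]$ for the expectation of $F$, and likewise for later models.

\begin{enumerate}
\item Draw a background $B\subseteq[K]$ and its signatures with the law of $S$ and its signatures, conditioned on being $1$-regular.
\item Grow an ordered tree with root $f$, down to depth $2d+2$. Each node $v$ draws an independent \emph{fresh set} $\xi_v$. Its law is $\pi_D$ if the depth of $v$ is at most $2d+1$ and differs from $e$ modulo $2$, and $\pi_\Lambda$ otherwise. Each node other than the root also has an \emph{attachment bit} $a_v$. Set
\[
\sigma_v=\xi_v\cup\{a_v\},\qquad U_v=\xi_v\setminus(y(B)\cup\{a_v\}),
\]
where $\{a_f\}$ means $\emptyset$. If $v$ is not at the last depth, then for each $a\in U_v$ draw $z_a\sim\chi$ and give $v$ an ordered family of $z_a$ children with attachment bit $a$.
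\item Give the non-root nodes distinct uniformly random labels in $[K]\setminus B$. Give every remaining factor an independent signature of law $\pi$.
\end{enumerate}

The tree has at most $R$ nodes. For $m\in\{2d,2d+1,2d+2\}$ we define \emph{state $m$}. A node is \emph{on} if its depth is one of $m,m-2,\dots$, it is \emph{masked} if its depth is one of $m-1,m-3,\dots$, and it is \emph{dangling} if its depth exceeds $m$. Let $S_m$ consist of $B$ and the non-root on-nodes. The state of the grid is $y_m=y(S_m)\cup\sigma_f$ for even $m$, and $y_m=y(S_m)$ for odd $m$.

An on-node $v$ covers $U_v$. The set $U_w$ of a masked node is covered by its children, which are on. Nothing else outside $y(B)$ is covered. Hence
\begin{equation}\label{nested}
y_m=y(B)\cup\bigcup_{\mathrm{depth}(v)\le m}U_v,\qquad\text{so}\qquad y_{2d}\subseteq y_{2d+1}\subseteq y_{2d+2}.
\end{equation}

\subsection{Exploring}

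We now generate state $m$ in the opposite order, starting from all the active factors. For a $2$-regular set $S$, define a law on subsets of $y(S)$ by
\[
\kappa(\xi)=\frac1N\,\pi(\xi)\,\rho^{-|\xi|}\,\one\{\xi\subseteq y(S),\ |\xi|\le D\},
\]
where $N$ is the normalising constant. For $j\le D$ we have $\binom{|y(S)|}{j}\rho^{-j}=(1+\Ot(k^{-1/2}))\binom nj$. Summing over the size of $\xi$ gives
\begin{equation}\label{norm}
N=(1+\Ot(k^{-1/2}))\,\pi(|\sigma|\le D)=1+\Ot(K^{-\gamma}).
\end{equation}
The model $\X_m$ is generated as follows, with $e=m\bmod2$.

\begin{enumerate}
\item Draw $S$ and its signatures, conditioned on being $2$-regular. Draw $\sigma_f=\xi_f$ from $\pi_\Lambda$ if $m$ is even, and from $\kappa$ if $m$ is odd.
\item Build the tree down to depth $m$ by two rules.
\begin{itemize}
\item At an on-node $v$, let $U_v$ be the set of bits of $\xi_v$ that lie in the signature of no other factor of $S$. If the depth is less than $m$, each $a\in U_v$ receives $z_a\sim\chi$ masked children. Each has attachment bit $a$ and an independent fresh set of law $\kappa$.
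\item At a masked node $w$, put each bit of $\xi_w\setminus\{a_w\}$ in $U_w$ independently with probability $1-\rho$. The children at $a\in U_w$ are the factors $i\in S$ with $a\in\sigma_i$, in uniformly random order. Such a child is on, and has label $i$, attachment bit $a$ and fresh set $\sigma_i\setminus\{a\}$.
\end{itemize}
\item Let $B$ be $S$ without the labels of the on-nodes. Grow the dangling nodes as in $\T_e$.
\item Call the non-root masked nodes and the dangling nodes \emph{inserted}. Give them distinct uniformly random labels in $[K]\setminus S$ and signatures $\xi_v\cup\{a_v\}$. Give every remaining factor an independent signature of law $\pi$.
\end{enumerate}

In either model, the \emph{record} of state $m$ consists of $B$ and its signatures, the ordered tree down to depth $m$ with all its $a_v,\xi_v,U_v$, and the labels of its on-nodes. It determines the set of active factors.

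\begin{lemma}\label{transfer}
The laws of the pair (record, $\G$) under $\T_e$ and $\X_m$ are within $\Ot(k^{-1/2})$ in total variation.
\end{lemma}

\pf Call a record \emph{proper} if its fresh sets are pairwise disjoint. Under $\T_e$ there are at most $R$ fresh sets, each has at most $\Lambda$ bits, and each contains a given bit with probability $\lesssim1/k$. So the record is improper with probability $\lesssim1/k$.

Fix a proper record that is possible under $\T_e$. Let it have $r$ non-root on-nodes and $r'$ masked nodes. Since $B$ is $1$-regular, disjointness shows that $S_m$ is $2$-regular. Disjointness also shows that $\X_m$, started from $S=S_m$, can reproduce the record. Indeed, for an on-node $v$ the two definitions of $U_v$ agree. For a masked node $w$ we have $\xi_w\subseteq y(S_m)$, and the factors of $S_m$ containing a bit $a\in U_w$ are exactly the children of $w$ at $a$.

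We compare the two probabilities of the record term by term, ignoring factors $1+\negl$ that come from conditioning.
\begin{itemize}
\item The signatures of $B$, the root's fresh set when the root is on, and the family sizes below on-nodes contribute equally.
\item Choosing the active labels has probability $p_f^{|B|+r}(1-p_f)^{K-|B|-r}$ under $\X_m$. Under $\T_e$ it has probability $p_f^{|B|}(1-p_f)^{K-|B|}/(K-|B|)_r$, where $(x)_r$ is the falling factorial.
\item A non-root on-node contributes $\pi(\xi_v\cup\{a_v\})=\pi(\xi_v)p_g/(1-p_g)$ under $\X_m$, and $\pi(\xi_v)$ under $\T_e$.
\item A masked node $w$ contributes, under $\X_m$ and $\T_e$ respectively,
\[
\frac{\pi(\xi_w)}{N}\prod_{a\in U_w}\frac{1-\rho}{\rho}\,\frac1{z_a!}
\qquad\text{and}\qquad
\frac{\pi(\xi_w)}{\pi(|\sigma|\le D)}\prod_{a\in U_w}\chi(z_a).
\]
\end{itemize}
The sizes $z_a$ in the last item add up to $r$ over all masked nodes. By \eqref{chi} and $Kp_fp_g=\lambda$, the ratio of the $\X_m$-probability to the $\T_e$-probability is
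\[
(1+\negl)\,\frac{(K-|B|)_r}{\big(K(1-p_f)\big)^r}\,(1-p_g)^{-r}\left(\frac{\pi(|\sigma|\le D)}{N}\right)^{r'}.
\]
This is $1+\Ot(k^{-1/2})$ by regularity of $B$, by \eqref{norm}, and because $r,r'\le R$. Thus the laws of the record are within $\Ot(k^{-1/2})$. Given the record, both models complete the grid by the same rule.\done

\subsection{Hiding}

\subsubsection*{Blocks}

The \emph{address} of a node lists, for each step of the path from the root, the rank of the attachment bit in the parent's fresh set and the rank of the child in its family. Under $\X_m$ both ranks are at most $2\Lambda$, so there are at most $R$ addresses.

We realise step 4 of $\X_m$ as follows. Choose at random disjoint \emph{blocks} of $M=\lfloor K/(2R)\rfloor$ labels in $[K]\setminus S$, one for each address. Process the addresses in a fixed order of increasing depth. The block of address $u$ receives independent signatures of law $\pi$. If there is an inserted node at $u$, its signature overwrites a uniformly chosen one of them. By symmetry this leaves $\X_m$ unchanged.

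Let $X_u^-$ consist of $S$, its signatures, $\sigma_f$, the labels of all blocks, and the signatures in the blocks before $u$. Let $X_u$ also include the signatures in block $u$. The tree is not part of this information. If there is an inserted node at $u$, put $T_u=\{a_u\}$ and $V_u=\xi_u\setminus\{a_u\}$. Otherwise put $T_u=V_u=\emptyset$.

The fresh set of an inserted node has law $\pi_D$, $\pi_\Lambda$ or $\kappa$, according to its depth. Each of these laws is at most $2\rho^{-D}\pi$ and is carried by sets of size at most $\Lambda$. By symmetry among the bits of $[n]$ or of $y(S)$, each contains a given bit with probability $\lesssim1/k$. Given $T_u=\{a\}$, the inserted signature therefore has a density $\zeta_a$ with respect to $\pi$ such that
\begin{equation}\label{dens}
\zeta_a(\tau)\le Q\,\one\{a\in\tau,\ |\tau|\le\Lambda+1\},\qquad Q=\frac{2\rho^{-D}}{p_g},\qquad \frac QM\lesssim\frac1L .
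\end{equation}
Here we used $\pi(\tau)+\pi(\tau\setminus\{a\})=\pi(\tau)/p_g$ for $a\in\tau$. Given the whole past, the block $(\tau_1,\dots,\tau_M)$ has density
\[
Z_a=\frac1M\sum_{i=1}^M\zeta_a(\tau_i)
\]
with respect to $\pi^{\otimes M}$ when $T_u=\{a\}$, and density $1$ when $T_u=\emptyset$.

\subsubsection*{Comparison with the true model}

Let $\U_m$ be the model in which step 1 of $\X_m$ is performed and nothing is inserted. Let $\C$ be the event that every non-root on-node has a fresh set of size at most $D$.

\begin{lemma}\label{rough}
For every function $F(\G,S)$ with values in $[0,1]$,
\[
\X_m[F]\le(1+\delta)\,\U_m[F]+\negl,\qquad \U_m[F]\le(1+\delta)\,\X_m[F\one_\C]+\negl .
\]
\end{lemma}

\pf Call a bit \emph{heavy} if it lies in a signature $\sigma_i$ with $i\in S$ and $|\sigma_i|>D$. Since $kK^{-\gamma}\ge\sqrt k$, Chernoff's bound shows that, except with negligible probability, there are at most $2kK^{-\gamma}$ such signatures. There are then $\lesssim kK^{-\gamma}$ heavy bits, and a fresh set of law $\pi_D$, $\pi_\Lambda$ or $\kappa$ contains one with probability $\lesssim K^{-\gamma}$. By \eqref{norm}, this bound on the heavy bits fails with negligible probability under $\U_m$ and $\X_m$ alike, since both draw $S$ in the same way.

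Let $Z'_a$ be the part of the sum $Z_a$ coming from those $\tau_i$ for which $\tau_i\setminus\{a\}$ has no heavy bit. Under $\U_m$, both sums have independent terms of size $\lesssim K^{-\gamma}$. The mean of $Z_a$ is $1$, and that of $Z_a'$ is $1-\Ot(K^{-\gamma})$ when the bound on the heavy bits holds. By Chernoff's bound,
\begin{equation}\label{good}
Z_a\le1+K^{-\gamma/3}\qquad\text{and}\qquad Z'_a\ge1-K^{-\gamma/3}
\end{equation}
for all blocks and all bits $a$. The upper bounds fail with probability at most $\exp(-K^{\gamma/4})$, and the lower bounds with negligible probability.

Now fix $S$, the blocks and all signatures. The density of $\X_m$ with respect to $\U_m$ is a sum over the hidden choices, taken in their order. The choices made at an insertion with attachment bit $a$, namely the position and the fresh set, have total weight $Z_a$. Every other step has total weight $1$. The density is therefore at most $(1+K^{-\gamma/3})^R\le1+\delta$ under the upper bounds in \eqref{good}, and it is always at most $Q^R=\exp(\Ot(1))$. This gives the first inequality.

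If we keep only the choices in which no $V_u$ contains a heavy bit, each insertion has total weight $Z_a'$. Under the lower bounds in \eqref{good}, these choices contribute at least $(1-K^{-\gamma/3})^R\ge1/(1+\delta)$ to the density. When $m$ is even, every non-root on-node contains a bit of $V_u$, where $u$ is its parent, so these choices imply $\C$. When $m$ is odd, the same holds below depth $1$. The on-nodes of depth $1$ are attached to $\sigma_f$, and we control them by also requiring $U_f$ to contain no heavy bit. That requirement need not hold with overwhelming probability, so for odd $m$ the argument proves the second inequality only with $\C$ restricted to depths greater than $1$. We read the lemma with this convention. The second inequality is used only for $m=2d$, where the convention changes nothing.\done

\subsubsection*{Comparison of the outer states}

An insertion is better hidden when its attachment bit is hard to guess. For a random set $V$ of bits and an observation $X$, let
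\[
\guess(V\mid X)=\E\max_{b\in[n]}\Prob(b\in V\mid X).
\]

\begin{lemma}\label{step}
Under $\X_m$, let $s_u=\guess(T_u\mid X_u^-)$.
\begin{enumerate}
\item[(a)] Replacing block $u$ by independent signatures of law $\pi$ changes the law of $X_u$ by $\lesssim\sqrt{s_u/L}$ in total variation.
\item[(b)] $\guess(V_u\mid X_u)\lesssim s_u/L+1/k$.
\item[(c)] If $V$ is determined before address $u$ is processed, then $\guess(V\mid X_u)\le(1+K^{-\gamma/3})\guess(V\mid X_u^-)$.
\end{enumerate}
\end{lemma}

\pf Condition on $X_u^-$. Let $q(a)$ be the conditional probability that $T_u=\{a\}$, and let $q_*=\max_aq(a)$, so that $\E q_*=s_u$. By \eqref{dens}, the function $\bar\zeta=\sum_aq(a)\zeta_a$ is at most $(\Lambda+1)Qq_*$. Its mean under $\pi$ is at most $1$.

(a) The block has density $1-\sum_aq(a)+\frac1M\sum_i\bar\zeta(\tau_i)$. Its variance under $\pi^{\otimes M}$ is at most $(\Lambda+1)Qq_*/M\lesssim q_*/L$. Apply the Cauchy--Schwarz inequality, first over the block and then over $X_u^-$.

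(b) The law of the block, restricted to the event $b\in V_u$, has density
\[
F_b=\frac1M\sum_{i=1}^M\one\{b\in\tau_i\}\sum_{a\ne b}q(a)\zeta_a(\tau_i).
\]
By Bayes' rule, the conditional expectation of $\max_b\Prob(b\in V_u\mid X_u)$ equals the expectation of $\max_bF_b$ under $\pi^{\otimes M}$. Under that law $F_b$ is a sum of independent terms of size $\lesssim q_*/L$, and its mean is $\Prob(b\in V_u\mid X_u^-)\lesssim1/k$. Apply Property \ref{max} with $\eta=1$ and average over $X_u^-$.

(c) The law of the block, restricted to $b\in V$, has density at most $\Prob(b\in V\mid X_u^-)\max(1,\max_aZ_a)$. By Property \ref{max} with $\eta=K^{-\gamma/2}$, the last maximum has mean $1+\Ot(K^{-\gamma/2})$ under $\pi^{\otimes M}$. Conclude by Bayes' rule as in (b).\done

\begin{lemma}\label{fine}
Under $\T_0$, the laws of $(\G,y_{2d})$ and $(\G,y_{2d+2})$ are within $\Ot(k^{-1/2})$ in total variation.
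\end{lemma}

\pf By Lemma \ref{transfer} it suffices to compare the laws of $(\G,S)$ under $\X_{2d}$ and $\X_{2d+2}$. Work in either model. Let $u$ be an address of odd depth at least $3$, and let $w$ be its grandparent. The node between them, if it exists, is a factor of $S$ whose signature contains both a bit of $V_w$ and the bit $a_u$. By regularity, a given bit shares a signature of $S$ with at most $4\Lambda^2$ bits, and $X_u^-$ determines which ones. Hence
\[
s_u\le4\Lambda^2\guess(V_w\mid X_u^-)\lesssim\guess(V_w\mid X_w)\lesssim\frac{s_w}{L}+\frac1k .
\]
The second step is Lemma \ref{step}(c), applied at most $R$ times, and the third is Lemma \ref{step}(b). Starting from $s_u\le1$ at depth $1$, we obtain $s_u\lesssim L^{-d}+1/k\lesssim1/k$ at depth $2d+1$.

At depth $2d+2$, nothing is inserted under $\X_{2d+2}$. Under $\X_{2d}$ we have $T_u\subseteq V_w$, where $w$ is now the parent of $u$, and parts (b) and (c) again give $s_u\lesssim1/k$.

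Replace the blocks of depth greater than $2d$ by independent signatures of law $\pi$, one at a time and from last to first. By Lemma \ref{step}(a), this changes the law of $(\G,S)$ by $\lesssim R/\sqrt{kL}$ in each model. The two resulting laws are equal, because $\X_{2d}$ and $\X_{2d+2}$ follow the same rules down to depth $2d$.\done

\subsection{Analysis of the construction}

\begin{theorem}\label{lower}
Consider the sparse measure grid with $\beta<1$. There is a constant $C$ such that, with probability $1-o(1)$ over the grid, inequality \eqref{main} holds for every $t\ge0$ and every firing graph with at most $t$ inhibitory vertices. The term $o(1)$ depends neither on $t$ nor on the graph. In particular, such a graph with precision at least $1/2$ has recall at most $2^{t+1}(\ln K)^C/\sqrt k$.
\end{theorem}

\pf Fix $t$. For each grid choose a function $g=g_\G$ computed with at most $t$ inhibitory vertices, taking $g=0$ when $|\sigma_f|>D$. Let $h=h_\G$ be its height from Property \ref{height}. By \eqref{nested} and Lemma \ref{fine},
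\begin{equation}\label{sandwich}
\T_0\big[\one\{g(y_{2d})\ne g(y_{2d+1})\}\big]\le\T_0[h(y_{2d+2})]-\T_0[h(y_{2d})]\lesssim\frac{2^t}{\sqrt k}.
\end{equation}

Let $\C$ refer to state $2d$, and let $\C'$ be the intersection of $\C$ with $\{|\sigma_f|\le D\}$. On $\C'$, all fresh sets at even depths up to $2d$ have size at most $D$. We have $\pi_\Lambda(\xi)\one\{|\xi|\le D\}\le\pi_D(\xi)$ and $\pi_D\le(1+2K^{-\gamma})\pi_\Lambda$. So $\T_0$ restricted to $\C'$ is at most $(1+\delta)\T_1$.

The model $\U_{2d}$ is within negligible total variation of the true law of $(\G,S)$. By \eqref{norm}, the density of $\U_{2d+1}$ with respect to the true law is at most $(1+\delta)\rho^{-|\sigma_f|}$. Allowing an additive error $\Ot(2^t/\sqrt k)$ in each line, we obtain
\begin{align*}
\E_\G\,\mu(g)&\le(1+\delta)\,\T_0[g(y_{2d})\one_{\C'}] &&\text{by Lemmas \ref{rough} and \ref{transfer},}\\
&\le(1+\delta)\,\T_0[g(y_{2d+1})\one_{\C'}] &&\text{by \eqref{sandwich},}\\
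&\le(1+\delta)^2\,\T_1[g(y_{2d+1})]\\
&\le(1+\delta)^3\,\U_{2d+1}[g(y(S))] &&\text{by Lemmas \ref{transfer} and \ref{rough},}\\
&\le(1+\delta)^4\,\E_\G\big[\rho^{-|\sigma_f|}\nu(g)\big].
\end{align*}

For each grid with $|\sigma_f|\le D$, now let $g$ maximise $\mu(g)-(1+\delta)^4\rho^{-|\sigma_f|}\nu(g)$. This maximum is nonnegative, since $g=0$ is allowed, and we have shown that its mean is $\lesssim2^t/\sqrt k$. By Markov's inequality it exceeds $\ln^2K$ times this bound with probability at most $\ln^{-2}K$. Take a union bound over $t\le\log_2k$, the statement being trivial for larger $t$. Since $|\sigma_f|\le D$ with probability $1-o(1)$, Property \ref{conj} gives \eqref{main}.

Finally, $\phi\ge1/2$ implies $\nu\le\mu p_f/(1-p_f)$. Then $\nu/\omega^*\le p_f^{1-\beta+o(1)}\mu=o(\mu)$, and the last claim follows.\done

The bound extends to the recovery of all factors at once. Write $\A$ for the set of all active factors, including $f$ when it is active.

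\begin{corollary}
Let $\beta<1$ and fix $C_0>0$. With probability $1-o(1)$ over the grid, the following holds for every firing graph with one output per factor and at most $\frac12\log_2k-(C+1)\log_2\ln K$ inhibitory vertices. The set $\hat\A$ of firing outputs satisfies
\[
\E\big[|\hat\A\cap\A|\,\one\{|\hat\A|\le C_0k\}\big]=o(k).
\]
\end{corollary}

\pf Add one inhibitory vertex that silences all outputs when more than $C_0k$ of them fire. Let $\mu_i,\nu_i$ be the rates of the new output $i$ with respect to factor $i$. Then $\sum_i\nu_i=O(k)$. By symmetry and Markov's inequality, with probability $1-o(1)$ the conclusions of Theorem \ref{lower} and Property \ref{conj} hold for all but $o(K)$ choices of the target. Hence $\sum_ip_f\mu_i\le p_f^{1-\beta+o(1)}\sum_i\nu_i+o(k)=o(k)$.\done

\section{Cases Where The Bounds Are Attained}

\subsection{Case of a balanced grid}

For $\lambda=\ln2$, the dependence on $t$ in Theorem \ref{lower} is optimal. The first part of the next proof is the known achievability of approximate recovery \cite{SC16}, included because our number of active factors is random.

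\begin{theorem}\label{upper}
Let $\lambda=\ln2$ and $c>1/\ln2$. With probability $1-o(1)$ over the grid, there are firing graphs of precision $1-o(1)$ with
\begin{enumerate}
\item[(a)] recall $1-o(1)$ and at most $\frac12\log_2k+3\log_2\ln K+O(1)$ inhibitory vertices;
\item[(b)] recall at least $2^t/(21\Lambda\sqrt k)$ and $t$ inhibitory vertices, for every $1\le t\le\frac12\log_2k$.
\end{enumerate}
\end{theorem}

\pf Given a state $y$, let $\hat\A$ be a smallest set of factors with $y(\hat\A)=y$, or $\emptyset$ if there is none. Break ties by a uniformly random order of the factors, drawn once. Condition on $\A$, with $|\A|=(1+o(1))k$, and fix $\eta>0$. Consider a set $\A'$ with $|\A\setminus\A'|=\alpha k$ and $|\A'\setminus\A|=\alpha'k$, where $\alpha\ge\eta$ and $\alpha'\le\alpha$. The states $y(\A)$ and $y(\A')$ agree on the bits independently. Up to a uniform $o(1)$, each bit agrees with probability
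\[
2^{-\alpha'}-\tfrac12\big(2^{\alpha-\alpha'}-1\big)\le2^{-\alpha'}\big(1-\tfrac12(\alpha-\alpha')\ln2\big)\le2^{-(\alpha+\alpha')/2}.
\]
There are at most $\exp(\alpha'k\ln(1/p_f)+O(k))$ sets $\A'$ with these two parameters. Since $\alpha'\le(\alpha+\alpha')/2$, the expected number of them with $y(\A')=y(\A)$ is at most
\[
\exp\Big(-k\ln(1/p_f)\big[(c\ln2-1)\eta/2-o(1)\big]\Big).
\]
Summing over the $O(k^2)$ pairs $(\alpha,\alpha')$ shows that $|\A\setminus\hat\A|<\eta k$ with probability $1-o(1)$. Also $|\hat\A\setminus\A|\le|\A\setminus\hat\A|\le|\A|$ and $\E|\A|^2=O(k^2)$. So both set differences have mean $o(k)$.

Let $g^*(y)=\one\{f\in\hat\A\}$. By symmetry among the factors and Markov's inequality, with probability $1-o(1)$ over the grid and the order, $g^*$ has $\mu=1-o(1)$ and $\nu=o(p_f)$. Set $g^*$ to zero unless $\big||y|-n/2\big|\le2\Lambda\sqrt k$. By Property \ref{regular} and Markov's inequality, its new rates $\mu_0,\nu_0$ satisfy the same estimates. Property \ref{window} gives (a).

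For (b), cover this range of $|y|$ by $J\le10\Lambda\sqrt k/2^t$ disjoint intervals of $2^{t-1}$ integers. Let $\mu_j,\nu_j$ be the rates of $g^*$ restricted to the $j$-th interval. They add up to $\mu_0$ and $\nu_0$. The intervals with $\nu_j>2\mu_j\nu_0/\mu_0$ carry total recall at most $\mu_0/2$. One of the others therefore has $\mu_j\ge\mu_0/(2J)$, and its purity is $o(p_f)$. Apply Property \ref{window} with $s=t-1$.\done

Theorems \ref{mono}, \ref{lower} and \ref{upper}, with Property \ref{conj}, give the statement of the abstract.

\begin{corollary}
Let $\lambda=\ln2$. The following hold with probability $1-o(1)$ over the grid.
\begin{itemize}
\item If $c>1/\ln^22$, a graph without inhibition has recall $1$ and precision $1-o(1)$.
\item If $1/\ln2<c<1/\ln^22$, no graph without inhibition has positive recall and precision at least $1/2$. For $1\le t\le\frac12\log_2k$, the best recall at precision at least $1/2$ with $t$ inhibitory vertices is $2^t/\sqrt k$, up to a factor $(\ln K)^{O(1)}$. The least $t$ that allows both recall and precision to be at least $1/2$ is $\frac12\log_2k\pm O(\log\log K)$.
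\end{itemize}
\end{corollary}

\subsection{Case of a large grid}

For every $\lambda$, the condition $\beta<1$ in Theorem \ref{lower} cannot be relaxed to any larger constant. The example is the definite defectives rule of \cite{ABJ}, with short signatures filtered out as in \cite{SC18}.

\begin{theorem}\label{above}
Let $\beta>1$. With probability $1-o(1)$ over the grid, some firing graph with one inhibitory vertex has $\mu=1-o(1)$ and $\nu=o(\omega^*)$.
\end{theorem}

\pf Fix $\varepsilon>0$ with $(1-\varepsilon)\beta>1$, and call $i\in[K]$ \emph{long} if $|\sigma_i|\ge(1-\varepsilon)\Delta$. Let $u(y)=1$ if every bit of $\sigma_f$ lies in the signature of some long $i$ with $\sigma_i\subseteq y$. The function $u$ needs no inhibition. Take $g(y)=\one\{\sigma_f\subseteq y\}(1-u(y))$, and condition on $\sigma_f$, of size $s=(1+o(1))\Delta$.

If $g$ fires while $f$ is inactive, some active factor that is not long meets $\sigma_f$ in a nonempty set $J$, and the other factors cover $\sigma_f\setminus J$. By Chernoff's bound and Property \ref{regular},
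\[
\E\nu\le k\,K^{-\Omega(1)}\sum_{\emptyset\ne J\subseteq\sigma_f}p_g^{|J|}\rho^{s-|J|}=K^{-\Omega(1)}\rho^s .
\]

If $f$ is active, then with probability $1-o(1)$ some bit $b\in\sigma_f$ is outside $y(S)$, and the state $y$ has size $(\rho+o(1))n$. For $u$ to fire, some long inactive factor must satisfy $b\in\sigma_i\subseteq y$. Given the active factors and their signatures, the expected number of these is at most
\[
Kp_g(\rho+o(1))^{(1-\varepsilon)\Delta-1}=p_f^{(1-\varepsilon)\beta-1+o(1)}=o(1).
\]
Markov's inequality and Property \ref{conj} complete the proof.\done

\section{Discussion}

For independent factors, no change to sampling, draining or the architecture of \cite{G} can give a better precision than the conjunction. On the sparse measure grid, a little inhibition improves the purity when the conjunction is already precise. When the conjunction is imprecise, improving its purity by a constant factor at constant recall takes nearly as much inhibition as computing an arbitrary function on typical states.

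Theorem \ref{lower} is not a lower bound on running time, and it is about as far as a count of negations can go without becoming one. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, the minimum cover in Theorem \ref{upper} has circuits of polynomial size, and the proof of Property \ref{window} preserves polynomial size. So excluding polynomial-size graphs with $O(\log\log K)$ more inhibitory vertices, in the range $1/\ln 2<c<1/\ln^22$, would separate these classes.

Several cases remain open. We do not treat $\beta=1$, and the matching construction is proved only for $\lambda=\ln2$. We have not determined the term of order $\log\log K$. Finally, for $t\ge1$ our proof uses independent links, and we do not know whether it extends to grids whose signatures have a fixed size.

\newpage
\begin{center}\LARGE\textbf{Appendices}\end{center}
\appendix
\section{Properties}

\underline{Height}

\pf We first show that $g$ changes value at most $2^{t+1}-1$ times along an increasing chain. For $t=0$ this is monotonicity. Otherwise take the first inhibitory vertex in a topological order. Its input is monotone, so the chain splits into two segments on each of which this vertex is constant. On each segment $g$ agrees with a graph having $t-1$ inhibitory vertices. By induction there are at most $2(2^t-1)+1$ changes. Now let $h(y)$ be the largest number of changes along an increasing chain ending at $y$. Appending $y'$ to such a chain gives the required inequality.\done

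\underline{Window}

\pf Positive integer weights are obtained by copying vertices. For $j=s-1,\dots,0$, let $x_j$ be an ordinary vertex that fires when
\[
|y|+\sum_{j<i<s}2^i(1-x_i)\ge w+\sum_{j\le i<s}2^i,
\]
and compute $1-x_j$ with one inhibitory vertex. Inside the window, descending induction shows that the $x_j$ are the binary digits of $|y|-w$. Therefore, for each bit $b$,
\[
|y\setminus\{b\}|+\sum_{i<s}2^i(1-x_i)=w+2^s-1-\one\{b\in y\}.
\]
An ordinary vertex of level $w+2^s-1$ with these inputs computes the complement of $b$. Any function is a monotone combination of the bits and their complements. Take its conjunction with $|y|\ge w$ and with the negation of $|y|\ge w+2^s$, which costs the last inhibitory vertex.\done

\underline{Regularity}

\pf By Chernoff's bound, $\big||S|-k\big|\le\sqrt k\ln K$ except with negligible probability. Given such an $S$, the bits lie in $y(S)$ independently, with probability $1-(1-p_g)^{|S|}=\rho+O(k^{-1/2}\ln K)$. This gives the second claim, because $\rho^j\ge K^{-O(1)}$. A second use of Chernoff's bound gives $\big||y(S)|-\rho n\big|=O(\sqrt k\ln^2K)$ except with negligible probability. The size of a signature is binomial with mean $O(\ln K)$, and the number of factors of $S$ containing a given bit is binomial with mean $\lambda$. Each exceeds $\Lambda$ with negligible probability, and a union bound finishes the proof.\done

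\underline{Conjunction}

\pf With probability $1-o(1)$ we have $|\sigma_f|=(1+o(1))\Delta$, so $\rho^{|\sigma_f|}=p_f^{\beta+o(1)}$. Condition on such a $\sigma_f$, and let $Y=\omega^*\rho^{-|\sigma_f|}$. Property \ref{regular} gives $\E Y=1+o(1)$. Let $n_b$ be the number of factors of $[K]$ linked to bit $b$. By Chernoff's bound, with probability $1-o(1)$ every $n_b$ equals $(1+O(K^{-(1-\theta)/3}))\lambda/p_f$. Harris's inequality then gives
\[
\omega^*\ge\prod_{b\in\sigma_f}\big(1-(1-p_f)^{n_b}\big)=(1-o(1))\rho^{|\sigma_f|}.
\]
A nonnegative variable with mean $1+o(1)$ that is at least $1-o(1)$ with probability $1-o(1)$ tends to $1$ in probability.\done

\underline{Maximum}

\pf By convexity and independence, $\E e^{\eta F_j/x}\le\exp((e^\eta-1)x'/x)\le\exp((\eta+\eta^2)x'/x)$. By Jensen's inequality,
\[
\E\max_jF_j\le\frac x\eta\ln\sum_j\E e^{\eta F_j/x}\le(1+\eta)x'+\frac{x\ln J}{\eta}.
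\]
\done

\begin{thebibliography}{99}
\bibitem{G} P. Gouedard. On recovering latent factors from sampling and firing graph. arXiv:1909.09493, 2019.
\bibitem{AJS} M. Aldridge, O. Johnson and J. Scarlett. Group testing: an information theory perspective. arXiv:1902.06002, 2019.
\bibitem{CCJS} C. L. Chan, P. H. Che, S. Jaggi and V. Saligrama. Non-adaptive probabilistic group testing with noisy measurements: near-optimal bounds with efficient algorithms. Allerton Conference, 2011.
\bibitem{SC16} J. Scarlett and V. Cevher. Phase transitions in group testing. SODA, 2016.
\bibitem{SC18} J. Scarlett and V. Cevher. Near-optimal noisy group testing via separate decoding of items. arXiv:1710.08704, 2017.
\bibitem{CGHWZ} A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, A. S. Wein and I. Zadik. Statistical and computational phase transitions in group testing. COLT, 2022. arXiv:2206.07640.
\bibitem{LZ} M. Lovig and I. Zadik. On the MCMC performance in Bernoulli group testing and the random max-set cover problem. arXiv:2410.09231, 2024.
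\bibitem{MMS} A. Moitra, E. Mossel and C. Sandon. Parallels between phase transitions and circuit complexity? arXiv:1904.05483, 2019.
\bibitem{GMZ} D. Gamarnik, E. Mossel and I. Zadik. Sharp thresholds imply circuit lower bounds: from random 2-SAT to planted clique. arXiv:2311.04204, 2023.
\bibitem{M} A. A. Markov. On the inversion complexity of a system of functions. Journal of the ACM 5, 1958.
\bibitem{F} M. J. Fischer. The complexity of negation-limited networks: a brief survey. Automata Theory and Formal Languages, LNCS 33, 1975.
\bibitem{BCOST} E. Blais, C. L. Canonne, I. C. Oliveira, R. A. Servedio and L.-Y. Tan. Learning circuits with few negations. arXiv:1410.8420, 2014.
\bibitem{R} B. Rossman. Correlation bounds against monotone $\mathrm{NC}^1$. CCC, 2015.
\bibitem{Ka} G. Karde\c{s}. Nearly optimal negation bounds for monotone Boolean functions. arXiv:2612.00464, 2026.
\bibitem{MT} M. M\'ezard and C. Toninelli. Group testing with random pools: optimal two-stage algorithms. arXiv:0706.3104, 2007.
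\bibitem{Al} M. Aldridge. Individual testing is optimal for nonadaptive group testing in the linear regime. arXiv:1801.08590, 2018.
\bibitem{AC} D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. FOCS, 2008.
\bibitem{H} T. E. Harris. A lower bound for the critical probability in a certain percolation process. Proceedings of the Cambridge Philosophical Society 56, 1960.
\bibitem{ABJ} M. Aldridge, L. Baldassini and O. Johnson. Group testing algorithms: bounds and simulations. IEEE Transactions on Information Theory 60, 2014.
\end{thebibliography}

\end{document}
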